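# Equilibrium Collapse in Sketched Latent Dirichlet-Categorical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for latent Dirichlet-Categorical models can save memory by keeping their counts in approximate counters of base $b>1$. On a fixed corpus, the sketched equilibrium is known to approach the exact one as $b\to1$. We ask what happens when the corpus size $N$ grows as well. For the basic model of this class, the two equilibria have the same limit if and only if $N(b-1)\to0$, which is the regime where the counters save no space. If $b\to1$ and $N(b-1)\to\infty$, the sketched equilibrium collapses onto the vertices of a transportation polytope: with $K$ topics, all but at most $K-1$ words belong to a single topic, whatever the prior. We bound the rate of collapse and show that its dependence on $N(b-1)$ is optimal. We also prove that $N(b-1)\to0$ is necessary for LDA on generic corpora with a positive factorization, apart from at most two values of the prior parameter.

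## 1 Introduction

Scalable inference often replaces an exact quantity by a cheap unbiased estimate. Tassarotti, Tristan and Wick (2018) do this for the count matrix of a sampler, using count-min sketches (Cormode and Muthukrishnan, 2005) filled with approximate counters (Morris, 1978). Their representative model has $K$ topics and $V$ words:

$$\theta_k\sim\mathrm{Dirichlet}(\alpha),\qquad \text{topic}_i\sim\mathrm{Categorical}(\tau),\qquad \text{word}_i\sim\mathrm{Categorical}(\theta_{\text{topic}_i}),\tag{1}$$

for $k\in[K]$ and $i\in[N]$, with $\tau$ known. They prove that, on a fixed corpus, the sketched equilibrium converges weakly to the exact one as the sketch becomes more accurate.

On a fixed corpus, however, a counter with $b\to1$ eventually records every increment. Counters save space only when $N(b-1)$ is appreciable. Does the guarantee survive in that regime, and if not, what does the chain sample from?

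There is reason for optimism. Each estimate is unbiased, and its relative error is $O(\sqrt{b-1})$ uniformly in $N$. Nevertheless, we show that the limits $b\to1$ and $N\to\infty$ do not commute. One order gives a distribution with a positive density on a polytope. The other gives a distribution on the vertices of that polytope.

The reason is that, without noise, an iteration of the sampler only rescales the rows and columns of the count matrix. Rescaling cannot change a cross-ratio such as $n_{kv}n_{k'v'}/(n_{kv'}n_{k'v})$, so errors in cross-ratios are never corrected. While the four counts are large, the logarithm of the cross-ratio performs a random walk with variance about $2(b-1)$ per step. The prior pulls it back at a rate of only $O(1/N)$.

Perturbation theory gives sufficient conditions for an approximate chain to have nearly the right equilibrium (Johndrow and Mattingly, 2017; Rudolf and Schweizer, 2018). Lin, Smith and Zhao (2026) weaken these conditions for local updates under spatial mixing. Such upper bounds do not locate the point of failure or describe the equilibrium beyond it. The negative results of Johndrow, Pillai and Smith (2020) concern subsampling, and the optimal counting bounds of Nelson and Yu (2020) concern one estimate, without feedback. Diffusion limits for exact mixture samplers appear in Kamatani (2011) and in Ascolani, Manildo and Zanella (2025).

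Several of our tools are borrowed. The closest analogue of the collapse is the quasi-fixation of genes under fluctuating selection (Kimura, 1954). Following a noisy iteration through its deterministic limit map is the method of Katzenberger (1991), applied to stochastic gradient descent by Li, Wang and Arora (2022). Relative entropy is the standard potential for matrix scaling (Csiszár, 1975; Altschuler, Weed and Rigollet, 2017). The additional difficulty here is that the equilibrium lies near the boundary, where some counts may be of constant size and their noise is not small.

**Contribution**

1. We prove that the sketched equilibrium of (1) lies within expected distance $O\big(1/\log(N(b-1))+\sqrt{b-1}\big)$ of the vertices of a transportation polytope, for every $\alpha>0$ (§4).
2. We identify the limiting equilibrium when $N(b-1)$ converges, and deduce that $N(b-1)\to0$ is the exact condition for correctness (§5).
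3. We extend the necessity of this condition to LDA (§6).

## 2 Sketched Samplers

### 2.1 The counters

A counter of base $b\in(1,2]$ starts at $X=0$. An increment raises $X$ by one with probability $b^{-X}$, and the reading is $\phi(X)=(b^X-1)/(b-1)$. After $n$ increments the reading has mean $n$ and variance $(b-1)n(n-1)/2$. We let $b=1$ denote exact counting, and write

$$a=b-1,\qquad \lambda=Na,\qquad \sigma^2=a+1/N.$$

Counting to $N$ takes about $\log(1+\lambda)/\log b$ levels. As $b\to1$, the counter therefore saves $\log_2(\lambda/\log(1+\lambda))+o(1)$ bits. This saving tends to zero exactly when $\lambda\to0$.

We take the favorable case for hashing: the hash functions are fixed, and each word has at least one sketch cell to itself. With the correlated counters of Pitel and Fouquier (2015), a private cell always holds the minimum among that word's cells, with or without conservative update. Indeed, any cell tied with it moves whenever it does. Queries then return independent approximate counters, one for each topic and word, so none of the effects below comes from collisions.

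### 2.2 The chain

Let $K,V\ge2$, and let word $v$ occur $N_v=Np_v$ times. The state is the positive matrix $y_{kv}=\tau_k\theta_{kv}$, which has row sums $\tau$. Write $q$ for its column sums. We regard a cell $e=(k,v)$ as an edge of the complete bipartite graph on topics and words. One iteration has three steps.

1. Put $x_{kv}=y_{kv}p_v/q_v$. Assign each occurrence of $v$ independently to topic $k$ with probability $x_{kv}/p_v$. This gives counts $n_e$ with mean $Nx_e$.
2. Pass each $n_e$ through a fresh counter, with reading $\hat n_e$.
3. For Gibbs sampling, draw independent $G_e\sim\mathrm{Gamma}(\alpha+\hat n_e)$. For stochastic EM (SEM), put $G_e=\alpha+\hat n_e$. Set $y'_{kv}=\tau_kG_{kv}/\sum_wG_{kw}$.

Set $\kappa=2$ for Gibbs and $\kappa=1$ for SEM. The counts form a finite chain with positive transition probabilities, so the equilibrium is unique. For Gibbs with $b=1$ it is the posterior.

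Let $\mathcal P$ be the *transportation polytope* of nonnegative matrices with row sums $\tau$ and column sums $p$. It is the set of maximizers of the likelihood. We assume the margins are *generic*: for some $\gamma>0$,

$$\Big|\sum_{k\in I}\tau_k-\sum_{v\in J}p_v\Big|\ge\gamma\tag{2}$$

unless $I$ and $J$ are both empty or both full. Positive constants $c,C$ depend only on $K,V,\alpha,\gamma$ and on any subscripts. For matrices, $|\cdot|$ is the entrywise $\ell^1$ norm.

## 3 One Iteration: Noise and Scaling

### 3.1 The noise

Put $z=G/N$ and $W_e=z_e/x_e$. Condition on $y$. For $e$ in column $v$, the law of total covariance gives $\mathbb Ez_e=x_e+\alpha/N$ and

$$\operatorname{Cov}(z_e,z_f)=1_{e=f}\Big[\frac{\kappa x_e}{N}+\frac a2\Big(1-\frac1{N_v}\Big)x_e^2+\frac{(\kappa-1)\alpha}{N^2}\Big]-1_{f\text{ in column }v}\,\frac{x_ex_f}{N_v}.\tag{3}$$

We also need higher moments.

**Lemma 3.1.** *Let $Z_n$ be the reading of a counter after $n\ge1$ increments. For $s\ge1$ and $\epsilon>0$,*

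$$\|Z_n-n\|_s\le C_s(\sqrt a\,n+1),\qquad \Pr[Z_n\le\epsilon n]\le C_s\epsilon^s.$$

The proof is in Appendix A. Together with the usual binomial and gamma moment bounds, the lemma gives

$$\|z_e-x_e\|_s\le C_s\big(\sqrt a\,x_e+\sqrt{x_e/N}+1/N\big)\le C_s\sigma.\tag{4}$$

### 3.2 The scaling

Every positive matrix $y$ can be taken to a unique $U(y)\in\mathcal P$ by rescaling its rows and columns (Sinkhorn, 1967). This matrix attains the minimum in

$$H(y)=\min_{u\in\mathcal P}\sum_eu_e\log(u_e/y_e)$$

(Csiszár, 1975). Since $U$ is invariant under rescaling,

$$U(y)=U(x),\qquad U(y')=U(z).\tag{5}$$

Thus $u=U(y)$ moves only because of noise. For a state $y$, put $D(y)=\sum_vp_v\log(p_v/q_v)$. Then $H(x)=H(y)-D(y)$. By Pinsker's inequality, both $x$ and $y$ are within $\sqrt{2H(y)}$ of $u$.

**Lemma 3.2.** *Let $\gamma'=\gamma/(2KV)$. There are $\rho,c_1\in(0,1/4)$ for which the following hold.*

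*(a) If a nonnegative matrix has row and column sums within $\gamma/4$ of $\tau$ and $p$ in $\ell^1$, its entries of size at least $\gamma'$ contain a spanning tree.*

*(b) Within distance $2\rho$ of $\mathcal P$, the map $U$ extends smoothly as $U_e(y)=y_e\exp A_e(y)$. Each $A_{kv}$ is a row term plus a column term and vanishes on $\mathcal P$. Its derivatives of each order are bounded by constants and are continuous in $p$.*

*(c) Every state satisfies $D(y)\ge c_1\min(H(y),1)$.*

*(d) Every positive $x$ of total mass one satisfies $U_e(x)\le x_e\exp(C(1+H(x)))$.*

*Proof.* (a) Let $(I,J)$ be a connected component of the graph of entries at least $\gamma'$. The mass in rows $I$ and the mass in columns $J$ differ by less than $\gamma/2$. By (2), the component is the whole graph.

(b) Consider the margin equations for $y_{kv}\exp(r_k+s_v)$. At $y\in\mathcal P$ and $r=s=0$, their Jacobian has quadratic form $\sum y_{kv}(r_k+s_v)^2$. By (a), this is positive definite modulo the trivial direction $r\equiv-s\equiv\text{const}$. Apply the implicit function theorem and compactness.

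(c) We may assume $D$ is small. Since $|p-q|\le\sqrt{2D}$, part (a) applies to $y$. Correcting the margins on its spanning tree gives $\tilde u\in\mathcal P$ with $|\tilde u-y|\le C|p-q|$. Hence $H(y)\le\sum(\tilde u_e-y_e)^2/y_e\le CD$.

(d) Let $u=U(x)$. On a spanning tree supplied by (a) for $u$, we have $\log\gamma'\le\log(u_f/x_f)\le(H(x)+1)/\gamma'$. Every other $\log(u_e/x_e)$ is an alternating sum of these along a path in the tree. ∎

Fix $h_0=\rho^2/2$, so that $H(y)\le h_0$ places $x$ within $\rho$ of $\mathcal P$. The next lemma says that this is the typical situation. Its bounds remain uniform when $N\to\infty$ with $b$ fixed.

**Lemma 3.3.** *At equilibrium, $\Pr[H(y)>h_0]\le C\sigma^4$ and $\mathbb E\min(H(y),1)\le C\sigma^2$. In particular, $\mathbb E|y-U(y)|\le C\sigma$.*

See Appendix B for the proof.

## 4 Asymptotic Collapse

The vertices of $\mathcal P$ are its points whose support contains no cycle. By Lemma 3.2(a), these supports are spanning trees. A vertex therefore has $K+V-1$ nonzero entries, and at most $K-1$ words appear in more than one topic.

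**Theorem 4.1.** *For Gibbs and for SEM, whenever $N(b-1)\ge2$, the equilibrium satisfies*

$$\mathbb E\operatorname{dist}\big(y,\operatorname{Vert}\mathcal P\big)\le C\left(\frac1{\log(N(b-1))}+\sqrt{b-1}\right).$$

The same bound holds for the normalized counts $n/N$, since $\mathbb E|n/N-y|\le C\sigma$ by Lemma 3.3.

For a cycle $\mathcal C$, let $d_{\mathcal C}(u)=\min_{e\in\mathcal C}u_e$, and put $d(u)=\sum_{\mathcal C}d_{\mathcal C}(u)$. We will bound $\mathbb Ed(u)$ by following the log cross-ratio around each cycle. This quantity behaves like a random walk only while the entries on the cycle are not too small, so we must cut it off. The following lemma lets us bound the cost of the cutoff by $d(u)$ itself.

**Lemma 4.2.** *For $u\in\mathcal P$, we have $\operatorname{dist}(u,\operatorname{Vert}\mathcal P)\le Cd(u)$. Moreover, for every cell $e$,*

$$\Big|\sum_fu_f^2\,\partial_f^2A_e(u)-1\Big|\le Cd(u).$$

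*Proof.* We may assume $d(u)$ is small. The cells with $u_e>d(u)$ contain no cycle, so they are exactly the spanning tree of Lemma 3.2(a). Delete the other entries and restore the margins on the tree. This moves $u$ by $O(d(u))$ and produces a vertex.

The sum in the second claim is Lipschitz in $u$, so it suffices to show that it equals one at a vertex. Only derivatives along the vertex's tree contribute. On nearby matrices supported on that tree, $U$ is constant, so $A_f=\text{const}-\log y_f$ for each tree edge $f$. Now $A_e$ is the alternating sum of the $A_f$ along the tree path joining the endpoints of $e$. This path has odd length, so the sum in question is $1-1+\dots+1=1$. ∎

*Proof of Theorem 4.1.* Put $\ell=\min(\frac14\log\lambda,\,1/\sigma)$ and $r=\epsilon\ell$, where the constant $\epsilon\in(0,1)$ will be chosen last. No other constant in the proof depends on $\epsilon$. We may assume $r\ge1$, since otherwise the theorem is trivial. Note that $\sigma^2\le2a$ and $\sigma+\lambda^{-1/2}\le C/\ell$.

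*The test function.* Fix a cycle $\mathcal C=(e_1,\dots,e_{2m})$, and put

$$t_i=\log U_{e_i}(y),\qquad Y=\sum_i(-1)^it_i.$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Define $g$ by $g(0)=0$ and $g'(t)=\tanh(t/(2m))\,\chi(-|t|/r)$. Then $0\le g\le2r$, the first three derivatives of $g$ are bounded by a constant, and

$$g''(t)\ge ce^{-|t|/m}-C/r.$$

Define

$$F(y)=g(Y)\,\Theta,\qquad \Theta=\prod_i\chi(t_i/\ell).$$

Every $t_i$ lies in $[\log d_{\mathcal C}(u),0]$, so $e^{-|Y|/m}\ge d_{\mathcal C}(u)$. Also, $\Theta<1$ implies $d_{\mathcal C}(u)\le e^{-\ell}\le1/r$. Therefore

$$g''(Y)\,\Theta\ge c\,d_{\mathcal C}(u)-C/r.\tag{6}$$

*The drift.* We claim that if $H(y)\le h_0$, then

$$\mathbb E[F(y')-F(y)\mid y]\ge a\Big(c\,d_{\mathcal C}(u)-C/r-C\epsilon\big(d(u)+\sqrt{H(y)}\big)\Big).\tag{7}$$

If some $t_i<-2\ell$, then $F(y)=0\le F(y')$ and $d_{\mathcal C}(u)\le1/r$, so (7) holds.

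Otherwise Lemma 3.2(b) gives $x_{e_i}\ge c\lambda^{-1/2}$, and hence $1/(Nx_{e_i})\le Ca\lambda^{-1/2}$. By (3) and (4),

$$\mathbb E(W_{e_i}-1)=O(a/\ell),\qquad \operatorname{Cov}(W_{e_i},W_{e_j})=\tfrac a2\,1_{i=j}+O(a/\ell),\qquad \|W_{e_i}-1\|_s\le C_s\sigma.$$

Let $\mathcal E$ be the event that $|z-x|\le\rho$ and all $|W_{e_i}-1|\le1/2$. Its complement has probability $O(\sigma^s)$ for every $s$, and contributes $O(r\sigma^4)=O(a/\ell)$ to (7). On $\mathcal E$, equation (5) gives

$$\Delta t_i=\log W_{e_i}+A_{e_i}(z)-A_{e_i}(x),\qquad \Delta Y=\sum_i(-1)^i\log W_{e_i},$$

because row and column terms cancel around a cycle. Taylor expansion yields

$$\mathbb E[\log W_{e_i};\mathcal E]=-\tfrac a4+O(a/\ell),\qquad \mathbb E[A_e(z)-A_e(x);\mathcal E]=\tfrac a4\sum_fx_f^2\,\partial_f^2A_e(x)+O(a/\ell).$$

Using Lemma 4.2 and $|x-u|\le\sqrt{2H(y)}$, we obtain

$$\mathbb E[\Delta Y;\mathcal E]=O(a/\ell),\qquad \mathbb E[(\Delta Y)^2;\mathcal E]=ma+O(a/\ell),$$

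$$\big|\mathbb E[\Delta t_i;\mathcal E]\big|\le Ca\big(d(u)+\sqrt{H(y)}+1/\ell\big),\qquad \mathbb E[|\Delta t_i|^s;\mathcal E]\le C_s\sigma^s.$$

Now expand $F$ as a function of $(t_i)$. Its gradient is $g'(Y)\Theta\nabla Y+O(\epsilon)$. Its Hessian is $g''(Y)\Theta\,\nabla Y\nabla Y^{\mathsf T}+O(1/\ell)$. Its third derivatives are bounded. The moment estimates and (6) give (7).

*Averaging.* At equilibrium, $\mathbb E[F(y')-F(y)]=0$. By Lemma 3.3, states with $H>h_0$ contribute $O(r\sigma^4)$, and $\mathbb E[\sqrt H;H\le h_0]\le C\sigma$. Thus

$$\mathbb E\,d_{\mathcal C}(u)\le C/r+C\epsilon\,\mathbb E\,d(u).$$

Sum over the cycles, and choose $\epsilon$ small enough to absorb the last term. This gives $\mathbb Ed(u)\le C/\ell$. Lemmas 4.2 and 3.3 finish the proof. ∎

## 5 The Threshold for Convergence

We now let $N\to\infty$ with $N(b_N-1)\to\lambda<\infty$. We assume the word frequencies converge to a generic vector, and $\mathcal P$ denotes the limiting polytope. For smooth $f$, put $F=f\circ U$ and define, on $\mathcal P$,

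$$L_0f=\sum_e\Big(\frac\kappa2u_e\,\partial_e^2F+\alpha\,\partial_eF\Big),\qquad L_1f=\frac14\sum_eu_e^2\,\partial_e^2F.$$

**Lemma 5.1.** *Every weak limit point $\mu$ of the equilibria is supported on $\mathcal P$ and satisfies $\int(L_0+\lambda L_1)f\,d\mu=0$ for all smooth $f$.*

*Proof.* The support claim follows from Lemma 3.3. For $H(y)\le h_0$, expand $F(y')-F(y)=F(z)-F(x)$ using (3) and (4). The last term of (3) contributes nothing, because $F$ is invariant under rescaling a column. Hence

$$\mathbb E[F(y')-F(y)\mid y]=N^{-1}L_0f(u)+aL_1f(u)+O\big(\sigma^3+\sigma^2\sqrt{H(y)}\big),$$

where the operators are formed with the current word frequencies. Average at equilibrium, multiply by $N$, and use Lemmas 3.2(b) and 3.3. ∎

To see that this identity determines $\mu$, we use a result on degenerate diffusions.

**Theorem 5.2** (Epstein and Mazzeo). *Let $L$ be an operator with smooth coefficients on a compact connected manifold with corners. Suppose that in coordinates $(t,w)\in\mathbb R_+^n\times\mathbb R^m$ centered at any point,*

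$$L=\sum_i\big(a_it_i\partial_{t_i}^2+b_i\partial_{t_i}\big)+\sum_{i,j}a_{ij}t_it_j\partial_{t_i}\partial_{t_j}+\sum_{i,l}c_{il}t_i\partial_{t_i}\partial_{w_l}+\sum_{l,l'}d_{ll'}\partial_{w_l}\partial_{w_{l'}}+\sum_ld_l\partial_{w_l},$$

*where $a_i>0$, $b_i>0$ and $(d_{ll'})$ is positive definite at the origin. Then exactly one probability measure satisfies $\int Lf\,d\mu=0$ for all smooth $f$.*

The Feller semigroup and the uniqueness of its invariant measure are in Epstein and Mazzeo (2013). Smooth functions form a core because the semigroup preserves them (Epstein and Mazzeo, 2014, Theorem 1.1).

**Lemma 5.3.** *The operator $L=L_0+\lambda L_1$ on $\mathcal P$ satisfies these hypotheses.*

*Proof.* At any point of $\mathcal P$, choose a spanning tree of positive entries. The remaining entries are local coordinates, constrained only to be nonnegative. Put $\omega_h=\kappa u_h/2+\lambda u_h^2/4$ for each cell $h$. On $\mathcal P$ we have $\partial_hU_e=1_{h=e}+u_e\partial_hA_e$. The second-order coefficients are therefore

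$$\sum_h\omega_h\,\partial_hU_e\,\partial_hU_f=\tfrac\kappa2u_e1_{e=f}+u_eu_f\cdot(\text{smooth}).$$

Differentiating once more gives $Lu_e=\alpha+u_e\cdot(\text{smooth})$, which is positive where $u_e=0$.

Finally, the derivative of $U$ is the identity on directions tangent to the open face containing the point. Such directions involve only cells with $\omega_h>0$. Hence the second-order part is positive definite along that face. ∎

**Theorem 5.4.** *If $N(b_N-1)\to\lambda<\infty$, the equilibria converge weakly to a measure $\mu_\lambda$ on $\mathcal P$. The measure $\mu_0$, which is also the limit for exact counts, has density proportional to $\prod_eu_e^{2\alpha/\kappa-1}$. For an arbitrary sequence $b_N\to1$, the equilibria converge to $\mu_0$ if and only if $N(b_N-1)\to0$.*

*Proof.* Convergence follows from Lemmas 5.1 and 5.3 and Theorem 5.2.

To identify $\mu_0$, put $\nu(dy)=\prod_ey_e^{2\alpha/\kappa-1}dy$ on the positive orthant. Let $\psi$ be a smooth function of the row and column sums, supported near $(\tau,p)$. Integration by parts gives

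$$\int\psi\sum_e\Big(\frac\kappa2y_e\partial_e^2F+\alpha\partial_eF\Big)d\nu=-\frac\kappa2\int\sum_ey_e\,\partial_eF\,\partial_e\psi\,d\nu.$$

There are no boundary terms, since $\alpha>0$. The right side is zero: $\partial_{kv}\psi$ is a row term plus a column term, while $y_e\partial_eF$ sums to zero along every row and column.

Now let $\psi$ concentrate at $(\tau,p)$. Near any point of $\mathcal P$, the margins and the off-tree entries give linear coordinates, and the tree entries are bounded below. So $\psi\nu$, once normalized, converges to the stated density. That density therefore annihilates $L_0$, and equals $\mu_0$.

Suppose that $\mu_\lambda=\mu_0$ for some $\lambda>0$. Then $\int L_1f\,d\mu_0=0$ for every $f$. Project $\log u$ orthogonally onto the space of matrices with zero row and column sums. By Sinkhorn's theorem, this maps the interior of $\mathcal P$ diffeomorphically onto that Euclidean space. Since $\sum_eu_e\partial_eF=0$, we have $4L_1f=\sum_e(u_e\partial_e)^2F$, which is the Laplacian in these coordinates. The density of $\mu_0$ would then be a positive integrable harmonic function, which is impossible.

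Finally, if $N(b_N-1)\not\to0$, pass to a subsequence with limit in $(0,\infty]$. A finite limit gives $\mu_\lambda\ne\mu_0$. An infinite limit gives concentration on the vertices, by Theorem 4.1. ∎

**Example: two topics and two words.** Take Gibbs with $K=V=2$ and $\alpha=1$. Then $\mathcal P$ is a segment and $\mu_0$ is uniform. Put $Y=\log\frac{u_{11}u_{22}}{u_{12}u_{21}}$ and $S=\sum_e1/u_e$. We have $dY/du_{11}=S$ and $L_0+\lambda L_1=(S+\lambda)\,d^2/dY^2$. For smooth $f$, the derivative $df/dY$ vanishes at both endpoints, so

$$\mu_\lambda(du)\ \propto\ \frac{S}{S+\lambda}\,du_{11}.$$

At distance $t$ from the nearest endpoint, this density is comparable to $1/(1+\lambda t)$ before normalization. The mean distance to the endpoints is therefore $\Theta(1/\log\lambda)$. The first term in Theorem 4.1 cannot be improved in general.

## 6 Necessity for LDA

In LDA, each document $d$ has its own proportions $\tau_d\sim\mathrm{Dirichlet}(\beta)$. The blocked Gibbs sampler draws the topic assignments, then draws each $\tau_d$ from exact counts and each $\theta_k$ from sketched counts. Cross-ratios are no longer conserved, but there is still a family of equally likely parameters along which errors accumulate.

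Fix $K\ge2$ and the number of documents. Let word $v$ occur $NP_{dv}$ times in document $d$, where $P$ is a rational matrix of total mass one with row sums $\omega_d$, and $N$ ranges over multiples of its denominators. The parameter $\xi=(\tau,\theta)$ lies in a product of simplices $\Xi$. Put $Q(\xi)_{dv}=\omega_d(\tau\theta)_{dv}$. We assume that $P$ has rank $K$ and that

$$\Gamma=\{\xi\text{ strictly positive}:Q(\xi)=P\}$$

is nonempty.

Where both factors have rank $K$, the map $Q$ is a submersion into the manifold of rank-$K$ matrices with row sums $\omega$. Its fibers are $\{(\tau B^{-1},B\theta):B\mathbf 1=\mathbf 1\}$, so $\Gamma$ has dimension $K(K-1)$. Call $P$ *generic* if it is a regular value of $Q$ on every open face of $\Xi$. By Sard's theorem and compactness, this excludes a closed null subset of that manifold.

**Theorem 6.1.** *Fix such a generic $P$ and any $\beta>0$. The following holds for all but at most two values of $\alpha>0$. If $b_N\to1$ and $\liminf N(b_N-1)>0$, then the Prokhorov distance between the sketched equilibrium and the posterior of $\xi$ has positive lower limit.*

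We use a theorem of Falconer (1983). Suppose a smooth map $T$ has a manifold of fixed points, along which the eigenvalues of its derivative transverse to the manifold have modulus less than one. Then $T^\infty=\lim_jT^j$ exists and is smooth near the manifold.

*Proof.* Let $D(\xi)=\mathrm{KL}(P\,\|\,Q(\xi))$, so that the likelihood is proportional to $e^{-ND}$. At any zero of $D$, genericity allows the vanishing entries of $\xi$ and the coordinates of $Q(\xi)$ to be included in one coordinate system. Laplace's method then shows that the posterior converges to a probability measure $\mu$ on $\Gamma$, with density proportional to

$$w\,e^{\alpha\psi},\qquad \psi=\sum_{k,v}\log\theta_{kv}.$$

Here $w$ is smooth, positive and independent of $\alpha$. Suppose that the sketched equilibria also converge to $\mu$ along a subsequence.

*Localization.* Let $T$ be the unsmoothed EM map, and let $E=\{D\le\eta\}$ for small $\eta$. On $E$, every topic has mass bounded below, because $P$ has rank $K$. So $T$ is continuous on $E$, and $|T\xi-\xi|=O(\sqrt\eta)$.

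EM strictly decreases $D$ except at its fixed points, which are critical points of $D$ on open faces of $\Xi$. By Sard's theorem, we can take $\eta$ to be a regular value on every face. Compactness then gives $\max_ED\circ T<\eta$.

As in (4), $\|\xi'-T\xi\|_s=O(\sigma)$ uniformly on $E$. At equilibrium, a step therefore leaves $E$ with probability $O(\sigma^3)$. By stationarity, a step enters $E$ with the same probability.

*The limiting equation.* On $\Gamma$, the derivative of $T$ is $I-J^{-1}\nabla^2D$, where $J$ is the complete-data information and $0\preceq\nabla^2D\preceq J$ (Dempster, Laird and Rubin, 1977). The kernel of $\nabla^2D$ is the tangent space of $\Gamma$. Falconer's theorem applies, and the derivative of $T^\infty$ on $\Gamma$ is the $J$-orthogonal projection onto this tangent space.

Take $f\in C_c^\infty(\Gamma)$. Choose neighborhoods $O_1\Subset O_2$ of its support, with $T^\infty$ smooth near $\overline{O_2}$. For small $\eta$, the function $f\circ T^\infty$ vanishes on $E\cap(O_2\setminus O_1)$, and $T$ moves points of $E$ by less than $\operatorname{dist}(O_1,O_2^c)$. Let $F=f\circ T^\infty$ on $E\cap O_2$ and $F=0$ elsewhere. Then $F$ is smooth on $E$, and $F\circ T=F$ there. Expanding about $T\xi$ and using stationarity gives

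$$\mathbb E\big[N^{-1}B_0(\xi)+aB_1(\xi);\ \xi\in E\big]=O(\sigma^3).$$

The functions $B_0,B_1$ are continuous on $E$ and independent of $N$ and $b$. The term $B_1$ comes from the counter variances.

The case $b=1$ gives $\int B_0\,d\mu=0$. The sketched case, divided by $\sigma^2$, then gives $\int B_1\,d\mu=0$.

On $\Gamma$ we have $B_1=\mathcal Lf$, where $\mathcal L$ is a smooth second-order operator that does not depend on $\alpha$. The counters perturb $\theta$ in every direction, so $\mathcal L$ is elliptic provided these directions project onto the whole tangent space. They do, because $J$ is block diagonal: a tangent vector $(-\tau B,B\theta)$ orthogonal to all of them has $B\theta=0$, and hence $B=0$.

*The prior.* We have shown that $\mathcal L^*(we^{\alpha\psi})=0$ on $\Gamma$. The function $\psi$ is strictly concave in the coordinate $B$, so there is a point where $d\psi\ne0$. At that point, $e^{-\alpha\psi}\mathcal L^*(we^{\alpha\psi})$ is a quadratic polynomial in $\alpha$, and ellipticity makes its leading coefficient positive. It has at most two roots. ∎

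## 7 Conclusion

In the basic latent Dirichlet-Categorical model, increasingly accurate Morris counters preserve the large-corpus equilibrium only when they save no space. When they save an unbounded number of bits, the sampler instead produces a nearly hard partition of the vocabulary. This error lies along directions of constant likelihood. It is therefore compatible with the good perplexities reported by Tassarotti et al., and checking the fit alone would not reveal it.

Our results keep the model dimensions fixed. For LDA we have shown that the equilibrium changes, but we have not determined its shape. That question remains open, as does the behavior when the vocabulary grows with the corpus.

## Appendix A: Moments of Approximate Counters

*Proof of Lemma 3.1.* The reading $Z_n$ jumps by $1+aZ_n$ with probability $1/(1+aZ_n)$. For integer $s$, it follows that $\mathbb E[Z_{n+1}^s-Z_n^s]\le s\,\mathbb E(2Z_n+1)^{s-1}$. Induction on $s$ gives $\mathbb EZ_n^s\le C_sn^s$.

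The increments of the martingale $Z_n-n$ have conditional variance $aZ_n$. For even $s$, their conditional $s$th moments are at most $(aZ_n)^{s-1}+aZ_n$. Rosenthal's martingale inequality gives

$$\mathbb E|Z_n-n|^s\le C_s\big((an^2)^{s/2}+a^{s-1}n^s+an^2\big),$$

which proves the first bound.

Since $Z_n\ge1$, we may assume $\epsilon n\ge1$ in the second bound. Let $j$ be the least integer with $\phi(j)>\epsilon n$, so that $\phi(j)\le3\epsilon n$. The time $T_j$ to reach level $j$ is a sum of geometric variables with total mean $\phi(j)$. Minkowski's inequality gives $\|T_j\|_s\le C_s\phi(j)$. Hence $\Pr[Z_n\le\epsilon n]=\Pr[T_j>n]\le C_s\epsilon^s$. ∎

## Appendix B: Concentration Near the Polytope

*Proof of Lemma 3.3.* We may assume $\sigma$ is smaller than any given constant. Write $H=H(y)$ and $H'=H(y')$. Jensen's inequality gives

$$H'\le H(z)+\log\sum_ez_e.\tag{8}$$

Using $u=U(x)$ as a competitor gives $H(z)\le H-D(y)-\sum_eu_e\log W_e$. With $\eta=c_1h_0/2$, Lemma 3.2(c) therefore yields

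$$H'\le\max(H,h_0)-2\eta+R,\qquad R=-\sum_eu_e\log W_e+\log\sum_ez_e.\tag{9}$$

We control $R$ well when $H$ is below a small multiple of $\log N$, and only crudely above that level.

*Step 1: noise below the level $h_*=\delta\log N$.* Call a cell small if $x_e<N^{-1/2}$. By Lemma 3.2(d), we can fix $\delta>0$ so that $H\le h_*$ implies $u_e\le CN^{-1/4}$ on small cells.

For such a state, let $\mathcal G$ be the event that

- $G_e\ge\exp(-N^{1/8})$ on small cells, and
- $n_e\ge Nx_e/2$ and $G_e\ge\hat n_e/2$ on all other cells.

We have $\Pr[G_e\le t]\le Ct^\alpha$. By Lemma 3.1, a count of at least $\sqrt N/2$ is read as at least $N^{1/4}$, except with probability smaller than any power of $N$. With binomial and gamma Chernoff bounds, these facts give $\Pr[\mathcal G^c]\le C_sN^{-s}$ for every $s$.

On $\mathcal G$, small cells contribute at most $\eta/3$ to the first sum in $R$. The other cells satisfy $W_e\ge\hat n_e/(4n_e)$. Lemma 3.1 and (4) thus give $\mathbb E[e^{2sR};\mathcal G]\le C_s$.

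On $\mathcal G$, the event $R>\eta$ requires either $|z-x|\ge c$, or $|W_e-1|\ge c$ on a cell that is not small. By (4), this has probability at most $C(\sqrt a+N^{-1/4})^{16}\le C\sigma^8$. By Cauchy–Schwarz,

$$\mathbb E[e^{sR};\,R>\eta,\ \mathcal G\mid y]\le C_s\sigma^4.\tag{10}$$

*Step 2: from every state, $\Pr[R\le\eta\mid y]\ge c_0>0$.* Fix a large integer $m$, and call a cell light if $Nx_e<m$. Consider the event that $n_e=0$ on light cells with $Nx_e\le\alpha$, and $n_e=m$ on all other light cells. By the multinomial formula, its probability is at least $c_m$.

Condition on this event. With probability at least $c_m'$, every increment at a light cell is recorded and $\alpha+\hat n_e\le G_e\le\sqrt N$ at those cells. In that case $W_e\ge1$ and $z_e\le N^{-1/2}$ on all light cells.

The remaining counts are conditionally multinomial, with means $Nx_e(1+O(m/N))$. The corresponding cells are conditionally independent of the light ones and satisfy $\mathbb E(W_e-1)^2\le C(a+1/m+m^2/N^2)$. Take $m$ large and then $\sigma$ small. With probability at least $1/2$, all these $W_e$ are within $\eta/4$ of one. Together these events imply $R\le\eta$.

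*Step 3: mass below $h_*$.* Take $s$ with $e^{-s\eta}\le1/4$, and put $\Lambda(t)=e^{s\min(t,h_*)}1_{t>h_0}$. For $\sigma$ small in terms of $s$, equations (9) and (10) give

$$\mathbb E[\Lambda(H')\mid y]\le\tfrac12\Lambda(H)+C_s\sigma^4\qquad\text{when }H\le h_*.$$

When $H>h_*$, we have $\Lambda(H')\le\Lambda(H)$. By stationarity, both $\mathbb E[\Lambda(H);H\le h_*]$ and $\mathbb E[\Lambda(H');H\le h_*]$ are at most $C_s\sigma^4$. Thus

$$\Pr[h_0<H\le h_*]\le C_s\sigma^4,\qquad \Pr[H\le h_*<H']\le C_sN^{-s\delta}.$$

*Step 4: mass above $h_*$.* Put $\ell_j=h_*+j\eta$, and define

$$\pi_j=\Pr[\ell_j<H\le\ell_{j+1}],\qquad f_j=\Pr[H\le\ell_j<H'].$$

Stationarity gives $f_j=\Pr[H'\le\ell_j<H]$. By (9) and Step 2, this is at least $c_0\pi_j$. Also $f_{j+1}\le f_j+\pi_j$. Hence

$$\pi_j\le(1+1/c_0)^{j+1}f_0.$$

We have $H\le\max_e\log(1/y_e)$. Except with probability $O(N^{-2})$, every $G_e$ lies in $[N^{-2/\alpha},N^3]$. So $\Pr[H>C\log N]=O(N^{-2})$ at equilibrium. Summing the $O(\log N)$ remaining $\pi_j$ gives

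$$\Pr[H>h_*]\le CN^{-2}+C_sN^{C'-s\delta},$$

where $C'$ does not depend on $s$. Fix $s\ge(C'+2)/\delta$. Since $N^{-2}\le\sigma^4$, this proves $\Pr[H>h_0]\le C\sigma^4$.

*Step 5: the mean.* Suppose $H\le h_0$. By Lemma 3.2(b), the function $\Phi(z)=H(z)+\log\sum_ez_e$ is smooth within $\rho$ of $x$, and $\Phi(x)=H(x)\le(1-c_1)H$. By (8),

$$\min(H',1)\le(1-c_1)H+\nabla\Phi(x)\cdot(z-x)+C|z-x|^2.$$

For $|z-x|\le\rho$ this is Taylor's theorem, and otherwise it holds once $C$ is large enough. Taking expectations gives $\mathbb E[\min(H',1)\mid y]\le(1-c_1)H+C\sigma^2$. Stationarity and Step 4 now give $\mathbb E\min(H,1)\le C\sigma^2$. The last claim of the lemma follows from Pinsker's inequality. ∎
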